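\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dc}{\mathcal{D}}

\title{The Exact Minimax Constant of Hybrid Variance Reduction for Stochastic Composite Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Nguyen, and Tran-Dinh \cite{Liu2020} showed that a single-loop proximal method with the \textit{momentum-SARAH estimator} solves stochastic composite nonconvex problems at a rate that is optimal up to a constant factor.
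This note determines the optimal constant.
Under the same assumptions, the minimax number of samples needed to find an $\eps$-stationary point is
\[
\Big(\frac{3\sqrt3}{2}+o(1)\Big)\frac{L\Delta\sigma}{\eps^3},
\]
where $L$ is the average smoothness constant, $\Delta$ bounds the initial gap, and $\sigma^2$ bounds the variance.
The recursion of \cite{Liu2020} attains this value with new parameters, and for a stronger stationarity measure.
The leading term is at least eight times smaller than the one in \cite{Liu2020}.
The matching lower bound comes from a coupon-collector construction.
It holds for all randomized methods, even those that see every derivative of each sample at any fixed number of points.
\end{abstract}

\section{Problem Statement, Assumptions, and Oracle Model}\label{sec:intro}
The problem studied in this note is
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{F(x):=f(x)+\psi(x)\Big\},\qquad f(x):=\E_\xi[f_\xi(x)].
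\end{equation}
Each $f_\xi:\R^p\to\R$ is differentiable and may be nonconvex, $\nabla f=\E_\xi[\nabla f_\xi]$, and $\psi:\R^p\to\R\cup\{+\infty\}$ is known.
A starting point $x_0\in\dom(F)=\dom(\psi)$ is given.
We work under the hypotheses of \cite{Liu2020}.

\begin{assumption}\label{as:A1}
There are constants $L,\Delta>0$ and $\sigma\ge0$ for which the following hold.
\begin{itemize}
\item[(a)] (\textbf{Convex regularizer}) $\psi$ is proper, closed, and convex.
\item[(b)] (\textbf{Finite gap}) $F(x_0)-\inf F\le\Delta$.
\item[(c)] (\textbf{Average smoothness}) $\E_\xi\norm{\nabla f_\xi(x)-\nabla f_\xi(x')}^2\le L^2\norm{x-x'}^2$ for $x,x'\in\dom(F)$.
\item[(d)] (\textbf{Bounded variance}) $\E_\xi\norm{\nabla f_\xi(x)-\nabla f(x)}^2\le\sigma^2$ for $x\in\dom(F)$.
\end{itemize}
\end{assumption}

Cost is measured in the oracle model of \cite{Arjevani2023}.
In each round, a \textit{$K$-point method} selects at most $K$ points, using its past observations and its own randomness.
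A fresh independent sample $\xi$ is then drawn, and the method receives $\nabla f_\xi$ at those points.
After $N$ rounds, that is, $N$ samples, it returns a point of $\dom(F)$.
Computations involving $\psi$ are free.

The order $\eps^{-3}$ is attained by methods built on the SARAH estimator \cite{Nguyen2017}, including SPIDER \cite{Fang2018}, ProxSARAH \cite{Pham2020}, PAGE \cite{Li2021}, and the hybrid methods \cite{Liu2020,TranDinh2019}.
Arjevani et al.\ \cite{Arjevani2023} proved the lower bound $cL\Delta\sigma\eps^{-3}$ for a small numerical constant $c$.
Later work treats heavy tails \cite{Fradin2025}, unbounded variance \cite{Fazla2026}, high-probability guarantees \cite{Luo2026}, and unknown parameters \cite{Jiang2026b}.
The optimality statements in this literature all leave at least a constant factor open.
Exact complexities are known in deterministic smooth convex minimization \cite{Drori2017}, but we are not aware of one under Assumption~\ref{as:A1}.

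\section{Hybrid Variance Reduction with the Optimal Constant}\label{sec:main}
We state the algorithm and the two bounds first, and then prove the bounds in turn.

\subsection{Main results: Algorithm, convergence, and exact optimality}
Algorithm~\ref{alg:A1} uses the recursion of \cite[Algorithm~1]{Liu2020}, whose estimator is due to Cutkosky and Orabona \cite{Cutkosky2019}.
We change only the parameters and shift the output index by one.

\begin{algorithm}[ht!]
\caption{(\textbf{Hybrid variance-reduced proximal gradient method, retuned})}\label{alg:A1}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\dom(F)$, an integer $T\ge0$, and a real number $m\ge1$.
\State Set $\eta:=\frac{2}{L(m+4)}$, $\beta:=\frac{2}{(m+1)^2}$, and $b:=\lceil1/\beta\rceil$.
\State Let $v_0$ be the average of $b$ independent stochastic gradients at $x_0$.
\State Set $x_1:=\prox_{\eta\psi}(x_0-\eta v_0)$.
\For{$t=1,\dots,T$}
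\State Draw $\xi_t$ and set $v_t:=\nabla f_{\xi_t}(x_t)+(1-\beta)[v_{t-1}-\nabla f_{\xi_t}(x_{t-1})]$.
\State Set $x_{t+1}:=\prox_{\eta\psi}(x_t-\eta v_t)$.
\EndFor
\State Return $\overline x_T$, drawn uniformly from $x_1,\dots,x_{T+1}$.
\end{algorithmic}
\end{algorithm}

This is a $2$-point method with $b+T$ samples and $b+2T$ gradient evaluations.
We use two measures of stationarity, the subdifferential residual and the gradient mapping:
\[
S(x):=\dist\big(0,\nabla f(x)+\partial\psi(x)\big),\qquad
G_\lambda(x):=\tfrac1\lambda\big(x-\prox_{\lambda\psi}(x-\lambda\nabla f(x))\big).
\]
If $g\in\partial\psi(x)$, then $x=\prox_{\lambda\psi}(x+\lambda g)$.
Since the proximal map is nonexpansive, it follows that $\norm{G_\lambda(x)}\le S(x)$ for every $\lambda>0$.
Our upper bound is for the larger measure $S$.
Our lower bound is for the smaller measure $\norm{G_\lambda}$, which is the one used in \cite{Liu2020}.
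Write
\[
\mathcal T(\eps):=\frac{3\sqrt3}{2}\cdot\frac{L\Delta\sigma}{\eps^3}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as:A1}, the output of Algorithm~\ref{alg:A1} satisfies
\begin{equation}\label{eq:upper}
\E\big[S(\overline x_T)^2\big]\le\frac{(m+4)L\Delta+2\sigma^2}{T+1}+\frac{\sigma^2}{m^2}.
\end{equation}
The choice $m:=(T+1)^{1/3}$, which uses neither $\Delta$ nor $\sigma$, gives
\begin{equation}\label{eq:untuned}
\E\big[S(\overline x_T)^2\big]\le\frac{L\Delta+\sigma^2}{(T+1)^{2/3}}+\frac{4L\Delta+2\sigma^2}{T+1}.
\end{equation}
For $\eps>0$, the choice $m:=1+\sqrt3\sigma/\eps$ and $T:=\big\lfloor\frac{3}{2\eps^2}[(m+4)L\Delta+2\sigma^2]\big\rfloor$ gives $\E[S(\overline x_T)^2]\le\eps^2$, and the number of samples is
\begin{equation}\label{eq:count}
b+T\le\mathcal T(\eps)+\frac{8L\Delta+6\sigma^2}{\eps^2}+5.
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
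For every $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property.
Let $L,\Delta,\sigma>0$, $K\ge1$, and $0<\eps\le c_\kappa\min\{\sigma,L\Delta/\sigma\}$.
For every randomized $K$-point method that uses $N\le(1-\kappa)\mathcal T(\eps)$ samples, there is an instance of \eqref{eq:prob} satisfying Assumption~\ref{as:A1} on which its output $\overline x$ obeys
\[
\mathbb P\Big(\norm{G_\lambda(\overline x)}>\eps\ \text{ for all }\lambda\in(0,1/L]\Big)\ge1-\kappa.
\]
In this instance every $f_\xi$ is $C^\infty$, and $\psi$ is the indicator of a compact convex set.
The conclusion remains true if the oracle returns the value and all derivatives of $f_\xi$ at the queried points.
\end{theorem}

Let $N_K^\star(\eps)$ be the least number of samples with which some $K$-point method guarantees $\E[S(\overline x)^2]\le\eps^2$ on all instances, of all dimensions, that satisfy Assumption~\ref{as:A1} with given $L,\Delta,\sigma>0$.

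\begin{corollary}[Exact complexity]\label{cor:exact}
Uniformly in $K\ge2$,
\[
\frac{N_K^\star(\eps)}{\mathcal T(\eps)}\longrightarrow1
\qquad\text{as}\qquad
\frac{\eps}{\min\{\sigma,L\Delta/\sigma\}}\longrightarrow0.
\]
The same holds if $S$ is replaced by $\norm{G_\lambda}$ for any $\lambda\in(0,1/L]$.
It also holds if the expectation of either measure, rather than its root mean square, is required to be at most $\eps$.
\end{corollary}

This limit covers the whole regime in which the first term of \eqref{eq:count} dominates the others.
The results compare with earlier ones as follows.
\begin{itemize}
\item Theorem~2.1 of \cite{Liu2020} gives $\E\norm{G_\eta(\overline x_T)}^2\le4(L\Delta+\sigma^2)(T+1)^{-2/3}$.
A recent analysis for $\psi=0$, which needs no initial batch, has leading term $(4L\Delta+6\sigma^2)T^{-2/3}$ \cite[Theorem~1]{Jiang2026a}.
Estimate \eqref{eq:untuned} replaces the factor $4$ of \cite{Liu2020} by $1+o(1)$, with an initial batch of size $O(T^{2/3})$.
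No method can lower this factor further, because $(L\Delta+\sigma^2)^{3/2}=\frac{3\sqrt3}{2}L\Delta\sigma$ when $L\Delta=2\sigma^2$.
\item The leading term of the sample count in \cite{Liu2020} is $8(L\Delta+\sigma^2)^{3/2}\eps^{-3}$.
By the AM--GM inequality this is at least $8\mathcal T(\eps)$, and the ratio is unbounded as $L\Delta/\sigma^2$ varies.
\item Retuning alone does not give Theorem~\ref{thm:upper}.
The general estimate in \cite[Theorem~2.1]{Liu2020} is at least $\frac{2\Delta}{\eta(T+1)}+4L^2\eta^2\sigma^2$ when the initial gap is $\Delta$.
It therefore requires $T+1\ge4\mathcal T(\eps)$ for every admissible choice of parameters.
\end{itemize}

\subsection{Convergence Analysis}
Let $e_t:=v_t-\nabla f(x_t)$.
By Jensen's inequality, $\nabla f$ is $L$-Lipschitz on the convex set $\dom(F)$, which contains all iterates.
By induction, $x_t$ and $v_t$ are square integrable.

The proof of \cite[Lemma~2.1]{Liu2020} separates the two sources of noise by Young's inequality, which doubles both.
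Our first lemma avoids this loss by showing that their correlation telescopes along the trajectory.

\begin{lemma}\label{lm:variance}
Under Assumption~\ref{as:A1}, the iterates of Algorithm~\ref{alg:A1} satisfy
\begin{equation}\label{eq:variance}
\sum_{t=0}^T\E\norm{e_t}^2\le\frac{m(m+2)L^2}{4}\sum_{t=0}^{T-1}\E\norm{x_{t+1}-x_t}^2+\frac{(1+\beta T)\sigma^2}{2-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_\xi:=\nabla f_\xi-\nabla f$.
Let $V_t:=\E\norm{\zeta_\xi(x_t)}^2\in[0,\sigma^2]$, where $\xi$ is independent of the run.
For $t\ge1$,
\[
e_t=(1-\beta)e_{t-1}+\big[\zeta_{\xi_t}(x_t)-(1-\beta)\zeta_{\xi_t}(x_{t-1})\big].
\]
The sample $\xi_t$ is independent of $(x_{t-1},x_t,e_{t-1})$, so the bracket has conditional mean zero.
We expand its squared norm with the identity
\[
\norm{u-(1-\beta)u'}^2=(1-\beta)\norm{u-u'}^2+\beta\big(\norm u^2-\norm{u'}^2\big)+\beta^2\norm{u'}^2.
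\]
Centering does not increase second moments, so Assumption~\ref{as:A1}(c) also holds for $\zeta_\xi$.
Hence
\[
\E\norm{e_t}^2\le(1-\beta)^2\E\norm{e_{t-1}}^2+(1-\beta)L^2\E\norm{x_t-x_{t-1}}^2+\beta(V_t-V_{t-1})+\beta^2\sigma^2.
\]
Sum over $t=1,\dots,T$ and add $\E\norm{e_0}^2=V_0/b\le\beta V_0$.
The terms in $V_t$ leave only $\beta V_T\le\beta\sigma^2$, so
\[
\beta(2-\beta)\sum_{t=0}^T\E\norm{e_t}^2\le(1-\beta)L^2\sum_{t=0}^{T-1}\E\norm{x_{t+1}-x_t}^2+\beta(1+\beta T)\sigma^2.
\]
It remains to divide by $\beta(2-\beta)$ and use $\frac{1-\beta}{\beta(2-\beta)}\le\frac{2-\beta}{4\beta}=\frac{m(m+2)}4$.
\end{proof}

The second lemma adapts the usual descent estimate \cite{Li2021,Liu2020} to the residual $S$, a measure also used in \cite{Xu2019}.

\begin{lemma}\label{lm:descent}
Under Assumption~\ref{as:A1}, for $0\le t\le T$,
\begin{equation}\label{eq:descent}
S(x_{t+1})^2\le\frac2\eta\big[F(x_t)-F(x_{t+1})\big]-\frac{1-2L\eta}{\eta^2}\norm{x_{t+1}-x_t}^2+\frac{\norm{e_t}^2}{1-L\eta}.
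\end{equation}
\end{lemma}

\begin{proof}
Let $u:=(x_t-x_{t+1})/\eta$, so that $u-v_t\in\partial\psi(x_{t+1})$.
Then $g:=\nabla f(x_{t+1})+u-v_t$ satisfies $S(x_{t+1})\le\norm g$.
Convexity of $\psi$ and smoothness of $f$ give
\[
\frac2\eta\big[F(x_t)-F(x_{t+1})\big]\ge2\iprod{g,u}-L\eta\norm u^2=\norm g^2+(1-L\eta)\norm u^2-\norm{g-u}^2.
\]
Since $L\eta<1$, convexity of the square gives
\[
\norm{g-u}^2\le\big(\norm{e_t}+L\eta\norm u\big)^2\le\frac{\norm{e_t}^2}{1-L\eta}+L\eta\norm u^2.
\]
The two displays together prove \eqref{eq:descent}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The parameters satisfy
\[
\frac2\eta=(m+4)L,\qquad\frac{1-2L\eta}{\eta^2}=\frac{m(m+4)L^2}4,\qquad\frac1{1-L\eta}=\frac{m+4}{m+2},\qquad\frac{\beta}{2-\beta}=\frac1{m(m+2)}.
\]
Sum \eqref{eq:descent} over $t=0,\dots,T$, use $F(x_0)-F(x_{T+1})\le\Delta$, take expectations, and insert \eqref{eq:variance}.
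The positive multiples of $\E\norm{x_{t+1}-x_t}^2$ cancel against the negative ones, and we obtain
\[
\sum_{t=0}^T\E\big[S(x_{t+1})^2\big]\le(m+4)L\Delta+\frac{(m+4)\sigma^2}{(m+2)(2-\beta)}+\frac{(m+4)T\sigma^2}{m(m+2)^2}.
\]
Because $m\ge1$ and $\beta\le\frac12$, the middle term is at most $2\sigma^2$.
Because $m(m+4)\le(m+2)^2$, the last term is at most $T\sigma^2/m^2$.
Dividing by $T+1$ proves \eqref{eq:upper}, and \eqref{eq:untuned} is a special case.

For the last choice of $m$ and $T$, the two terms of \eqref{eq:upper} are at most $\frac23\eps^2$ and $\frac13\eps^2$.
Moreover,
\[
T\le\mathcal T(\eps)+\frac{\frac{15}2L\Delta+3\sigma^2}{\eps^2},
\qquad
b\le1+\frac12\Big(2+\frac{\sqrt3\sigma}\eps\Big)^2\le5+\frac{3\sigma^2}{\eps^2}.
\]
Adding these gives \eqref{eq:count}.
\end{proof}

\subsection{Lower Bound Analysis}
We borrow two devices: a chain of randomly hidden directions \cite{Carmon2020}, and Bernoulli noise that erases a direction from most samples \cite{Arjevani2023}.
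The new element is the design of a single stage of the chain.

We first describe the idea informally.
A stage has $M$ hidden directions, called \textit{keys}, and each sample discloses each key with probability $q$.
Collecting all of them takes about $(\ln M)/q$ samples.
The keys carry weights, which are decision variables confined to the unit ball.
Suppose that the weights of the keys not yet used have norm $\rho$.
These keys contribute $2\rho$ to the residual.
A logarithmic potential draws weight toward them and contributes $\sqrt{1-\rho^2}/\rho$ in an orthogonal direction.
The squared residual is thus at least $4\rho^2+\rho^{-2}-1\ge3$, while the potential varies by only about $\frac12\ln M$.
These numbers produce the constant $3\sqrt3/2$.

\paragraph{Parameters.}
Fix $\delta\in(0,\frac1{44}]$.
Choose an integer $M\ge2$, depending only on $\delta$, so large that
\begin{equation}\label{eq:M}
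2^{-M}\le\delta,\qquad\exp(-M^\delta)\le\delta^2,\qquad\ln(9/\delta)\le\tfrac\delta2\ln M.
\end{equation}
Set
\[
\gamma:=\frac\delta{\sqrt M},\qquad\mu:=\frac{\delta\gamma}{4M},\qquad\Gamma:=\ln\frac9\gamma\le\frac{1+\delta}2\ln M.
\]
The number of stages $n$, the block dimension $d$, and the probability $q\in(0,\delta]$ are chosen later.

\paragraph{Variables.}
Keys are indexed by $\alpha=(i,j)\in I:=\{1,\dots,n\}\times\{1,\dots,M\}$, where $i$ is the \textit{stage}.
A point is $x=(z,y)$, with blocks $z_\alpha,y_\alpha\in\R^d$ for $\alpha\in I$.
The feasible set is
\[
X:=\big\{(z,y):\ z\ge0,\ \ \norm z\le1,\ \ \norm{y_\alpha}\le\mu\text{ for all }\alpha\big\}.
\]
The instance is specified by \textit{hidden vectors} $a_\alpha$ and $u_\alpha$, each a standard basis vector of $\R^d$.
Put
\[
s_\alpha:=\iprod{a_\alpha,z_\alpha},\qquad r_\alpha:=\iprod{u_\alpha,y_\alpha}/\mu.
\]
On $X$ we have $s_\alpha\ge0$, $\sum_\alpha s_\alpha^2\le1$, and $|r_\alpha|\le1$.

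\paragraph{Functions.}
Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$, and $0\le\phi'\le2$.
Let $\phi_k(r):=\phi(r/\delta-k)$, which rises from $0$ to $1$ on $[k\delta,(k+1)\delta]$.
Let $w(s):=\int_0^s\phi(s'/\gamma-1)\,ds'$.
Then
\[
w=0\ \text{on }(-\infty,\gamma],\qquad0\le w'\le1,\qquad|w''|\le2/\gamma,\qquad(s-2\gamma)_+\le w(s)\le s\ \text{ for }s\ge0.
\]
For $1\le i\le n$, define
\begin{align*}
\omega_i&:=\prod_{j=1}^M\phi_1(r_{ij}),&
A_i&:=4^{-M}+\sum_{j=1}^M\frac{1-\phi_3(r_{ij})}{(s_{ij}+\gamma)^M},\\
\chi_i&:=\prod_{j=1}^M\phi_2(r_{ij}),&
W_i&:=\ln\frac2\gamma-\frac1M\ln A_i,
\end{align*}
and put $\chi_0:=1$ and $\omega_{n+1}:=0$.
Let $\xi=(\xi_\alpha)_{\alpha\in I}$ have independent Bernoulli$(q)$ entries, and set
\begin{equation}\label{eq:hard}
\begin{gathered}
R:=\sum_{i=1}^n\Big[\chi_{i-1}W_i+2\mu\,\omega_{i+1}\sum_{j=1}^M(1+r_{ij})\Big],\qquad P_\alpha:=\mu\,w(s_\alpha)\,r_\alpha,\\
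h_\xi:=-R-2\sum_{\alpha\in I}\frac{\xi_\alpha}qP_\alpha,\qquad h:=\E_\xi[h_\xi]=-R-2\sum_{\alpha\in I}P_\alpha.
\end{gathered}
\end{equation}
These formulas are $C^\infty$ on the open set $U\supset X$ on which $\norm z<2$, every coordinate of $z$ exceeds $-\gamma$, and $\norm{y_\alpha}<2\mu$ for all $\alpha$.
To define $h_\xi$ on the whole space, we multiply it by a smooth cutoff that is compactly supported in $U$, equals $1$ near $X$, and does not depend on the hidden vectors.

The next three lemmas give the constants of this instance, its residual, and the information available to a method.

\begin{lemma}\label{lm:constants}
There is $B$, depending only on $\delta$, such that for all $x,x'\in X$:
\begin{itemize}
\item[\rm(a)] $h(0)-h(x)\le n\Gamma$;
\item[\rm(b)] $\E_\xi\norm{\nabla h_\xi(x)-\nabla h(x)}^2\le4(1+\delta)^2/q$;
\item[\rm(c)] $\norm{\nabla h(x)-\nabla h(x')}\le B\norm{x-x'}$;
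\item[\rm(d)] $\E_\xi\norm{\nabla h_\xi(x)-\nabla h_\xi(x')}^2\le\big(B^2+4(1+\delta)^2/q\big)\norm{x-x'}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
On $X$ we have $4^{-M}\le A_i\le(M+1)\gamma^{-M}\le(2/\gamma)^M$, so $0\le W_i\le\ln(8/\gamma)$.
Since $4\mu M\le\delta$, this gives $0\le R\le n(\ln(8/\gamma)+\delta)$.
Also $w(s)\le s^2/\gamma$, so $2\sum_\alpha|P_\alpha|\le2\mu/\gamma\le\delta$.
Part (a) follows, because $h(0)\le0$ and $2\delta\le\ln(9/8)$.

The gradient of $P_\alpha$ lies in block $\alpha$ and equals $\big(\mu r_\alpha w'(s_\alpha)a_\alpha,\ w(s_\alpha)u_\alpha\big)$.
At most $\gamma^{-2}$ indices have $s_\alpha>\gamma$.
Hence
\begin{equation}\label{eq:gradP}
\sum_\alpha\norm{\nabla_zP_\alpha}^2\le\frac{\mu^2}{\gamma^2}\le\frac{\delta^2}4,\qquad\sum_\alpha\norm{\nabla_yP_\alpha}^2\le1.
\end{equation}
Since $\nabla h_\xi-\nabla h=-2\sum_\alpha(\xi_\alpha/q-1)\nabla P_\alpha$ and $\E(\xi_\alpha/q-1)^2\le1/q$, part (b) follows.

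In the orthonormal coordinates $(s_\alpha,\mu r_\alpha)$, the Hessian of $P_\alpha$ is
\[
\begin{pmatrix}\mu r_\alpha w''(s_\alpha)&w'(s_\alpha)\\w'(s_\alpha)&0\end{pmatrix},
\]
which has norm at most $1+\delta$ on $X$.
The blocks are disjoint and $X$ is convex, so
\begin{equation}\label{eq:lipP}
\sum_\alpha\norm{\nabla P_\alpha(x)-\nabla P_\alpha(x')}^2\le(1+\delta)^2\norm{x-x'}^2.
\end{equation}
Each summand of $R$ is a smooth function of the coordinates $(s_\alpha,\mu r_\alpha)\in[0,1]\times[-\mu,\mu]$ of at most three consecutive stages.
Up to relabeling, these functions come from a finite list determined by $\delta$, and each coordinate occurs in at most three summands.
Thus $\norm{\nabla^2R}$ is bounded on $X$ independently of $n$, $d$, and $q$.
Together with \eqref{eq:lipP}, this proves (c).
For (d), split the second moment into the squared mean and the variance, and apply (c) and \eqref{eq:lipP}.
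\end{proof}

Let $\mathcal N_X(x)$ denote the normal cone of $X$ at $x$.

\begin{lemma}\label{lm:residual}
If $x\in X$ and $r_\alpha\le3\delta$ for some $\alpha\in I$, then
\[
\dist\big(0,\nabla h(x)+\mathcal N_X(x)\big)\ge\sqrt3\,(1-11\delta).
\]
\end{lemma}

\begin{proof}
The set $X$ is a product.
The squared distance is therefore a sum of squared contributions, one from $z$ and one from each $y_\alpha$.
Call a key $\alpha$ \textit{unused} if $r_\alpha<4\delta$.

\textit{Step 1: the contribution of an unused key.}
On $X$, the functions $\chi_i$, $\omega_i$, $W_i$, and $1+r_{ij}$ are nonnegative, and they are nondecreasing in every $r_\alpha$.
For $\alpha=(i,j)$ it follows that
\[
-\nabla_{y_\alpha}h=c_\alpha u_\alpha,\qquad c_\alpha\ge2w(s_\alpha)+2\omega_{i+1}.
\]
The normal cone of the ball at $y_\alpha$ is either $\{0\}$ or the ray through the unit vector $y_\alpha/\mu$.
That vector has inner product $r_\alpha$ with $u_\alpha$.
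An unused key therefore contributes at least
\begin{equation}\label{eq:key}
c_\alpha\sqrt{1-(4\delta)^2}\ge2(1-4\delta)\big(w(s_\alpha)+\omega_{i+1}\big).
\end{equation}

\textit{Step 2: at most two stages attract weight.}
If some stage $k$ has an unused key and $\omega_{k+1}=1$, then \eqref{eq:key} already proves the lemma.
Assume that this does not happen, and let $i$ be the first stage with an unused key.
By induction on $k$, every stage $k>i$ has $\omega_k<1$, and so has a key with $r_{kj}<2\delta$, which is unused.
In particular, $\chi_k=0$ for all $k>i$.

Let $g:=\nabla_zR$.
Its block $(k,j)$ is $g_{kj}a_{kj}$, where
\[
g_{kj}=\frac{\chi_{k-1}\,(1-\phi_3(r_{kj}))}{A_k\,(s_{kj}+\gamma)^{M+1}}\ge0.
\]
Thus $g_\alpha$ vanishes outside the set $H$ of unused keys in stages $i$ and $i+1$.
We have $|H|\le2M$, so $\gamma\sqrt{|H|}\le\sqrt2\,\delta$.
Put $\rho:=(\sum_{\alpha\in H}s_\alpha^2)^{1/2}\le1$.

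Now let $k$ be the first stage that has a key with $r_{kj}\le3\delta$.
Then $\chi_{k-1}=1$ and $A_k\ge2^{-M}$, so
\[
\sum_{\alpha\in H}g_\alpha(s_\alpha+\gamma)\ge\sum_{j=1}^Mg_{kj}(s_{kj}+\gamma)=1-\frac{4^{-M}}{A_k}\ge1-\delta.
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:g}
\norm g\ge\frac{1-\delta}{\rho+2\delta},\qquad0\le\iprod{g,z}\le\rho\norm g.
\end{equation}

\textit{Step 3: the contribution of $z$.}
A normal vector to $\{z\ge0:\norm z\le1\}$ at $z$ has the form $\theta z-\pi$.
Here $\theta\ge0$, $\pi\ge0$, $\iprod{\pi,z}=0$, and $\theta=0$ unless $\norm z=1$.
Since $g\ge0$, we obtain from \eqref{eq:g}
\[
\norm{g+\pi-\theta z}^2\ge\norm{g-\theta z}^2\ge\norm g^2-\iprod{g,z}^2\ge\frac{(1-\delta)^2(1-\rho^2)}{(\rho+2\delta)^2}.
\]
By \eqref{eq:gradP}, $\norm{\nabla_zh+g}\le\delta$.
Replacing $\nabla_zh$ by $-g$ therefore changes the total distance by at most $\delta$.

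\textit{Step 4: adding the contributions.}
Put $\bar\rho:=\rho+2\delta$ and $\bar w:=(\sum_{\alpha\in H}w(s_\alpha)^2)^{1/2}$.
Then $\bar w\ge\rho-2\gamma\sqrt{|H|}\ge\bar\rho-5\delta$.
By the triangle inequality in $\R^2$,
\[
\Big(\frac{1-\rho^2}{\bar\rho^2}+4\bar w^2\Big)^{1/2}
\ge\Big(\frac{1-\rho^2}{\bar\rho^2}+4\bar\rho^2\Big)^{1/2}-10\delta
\ge\Big(\frac1{\bar\rho^2}-1+4\bar\rho^2\Big)^{1/2}-10\delta
\ge\sqrt3-10\delta.
\]
By \eqref{eq:key} and Step 3, the distance is at least $(1-4\delta)(\sqrt3-10\delta)-\delta\ge\sqrt3\,(1-11\delta)$.
\end{proof}

\begin{lemma}\label{lm:hiding}
Suppose that $N\le(1-\delta)^3n(\ln M)/q$ and $d\ge8nM(NK+1)/(\delta\gamma^2)$.
Consider a $K$-point method that makes $N$ rounds, observes the value and all derivatives of $h_\xi$ at its queries, and returns a point of $X$.
There is a choice of the hidden vectors for which, with probability at least $1-2\delta$, the output has $r_\alpha<\delta$ for some $\alpha$.
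\end{lemma}

\begin{proof}
Draw all hidden vectors independently and uniformly from the standard basis.
By averaging, it suffices to prove the probability bound for this random instance.

\textit{Step 1: a disclosure schedule.}
Let $\xi^1,\xi^2,\dots$ be an infinite sequence of independent samples, of which the method uses the first $N$.
Put $\Dc_0:=\emptyset$.
As long as $\Dc_{t-1}\ne I$, let $i_t$ be the first stage not contained in $\Dc_{t-1}$, and set
\[
\Dc_t:=\Dc_{t-1}\cup\{(i_t,j):\xi^t_{i_t,j}=1\}.
\]
This schedule depends only on the samples.
The number of rounds it spends in a stage is distributed as the maximum of $M$ independent geometric variables with parameter $q$.

Let $t_0:=(1-\delta)^2(\ln M)/q$.
Since $-\ln(1-q)\le q/(1-\delta)$, we have $(1-q)^{t_0}\ge M^{\delta-1}$.
By \eqref{eq:M}, a given stage lasts at most $t_0$ rounds with probability at most
\[
(1-M^{\delta-1})^M\le\exp(-M^\delta)\le\delta^2.
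\]
By Markov's inequality, with probability at least $1-\delta$, fewer than $\delta n$ stages are this short.
In that case the schedule lasts more than $(1-\delta)nt_0\ge N$ rounds, so $\Dc_N\ne I$.
From now on, we condition on samples with $\Dc_N\ne I$ and on the internal randomness of the method.

\textit{Step 2: what a query reveals.}
For $t\le N+1$, call $u_\alpha$ \textit{secret in round $t$} if $\alpha\notin\Dc_{t-1}$, and call $a_{kj}$ secret in round $t$ if $k>i_t$.
The set of secret vectors shrinks as $t$ grows.
Call a point \textit{blind in round $t$} if it lies outside $U$, or if it has $r_\alpha<\delta$ for every secret $u_\alpha$ and $s_\alpha<\gamma$ for every secret $a_\alpha$.
In a neighborhood of a blind point of $U$:
\begin{itemize}
\item $\chi_k=\omega_k=0$ for all $k\ge i_t$, since each such stage has a key outside $\Dc_{t-1}$;
\item $\phi_3(r_\alpha)=0$ for all $\alpha\notin\Dc_{t-1}$;
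\item $P_{kj}=0$ for all $k>i_t$.
\end{itemize}
Let $\tilde h_t$ be obtained by making these substitutions in the formula \eqref{eq:hard} for $h_{\xi^t}$ and applying the same cutoff.
Then $\tilde h_t=h_{\xi^t}$ near every blind point.
A term $P_\alpha$ survives in $\tilde h_t$ only if its stage is at most $i_t$ and $\xi^t_\alpha=1$, which implies $\alpha\in\Dc_t$.
Hence $\tilde h_t$ involves only the $u_\alpha$ with $\alpha\in\Dc_t$ and the $a_{kj}$ with $k\le i_t$.
None of these is secret in round $t+1$.

\textit{Step 3: coupling.}
Run the method with $\tilde h_t$ in place of $h_{\xi^t}$, and regard its output as a query of round $N+1$.
In this simulated run, the queries of round $t$ are independent of the vectors that are secret in round $t$.
At a point of $U$, each block $z_\alpha$ has at most $4/\gamma^2$ coordinates that are at least $\gamma$.
Likewise, each block $y_\alpha$ has at most $4/\delta^2\le4/\gamma^2$ coordinates that are at least $\delta\mu$.
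A given query therefore fails to be blind with probability at most $8nM/(d\gamma^2)$.

There are at most $NK+1$ queries, so all are blind with probability at least $1-\delta$.
On this event the true and simulated runs coincide, by induction on $t$.
The output lies in $X\subset U$ and is blind, so $r_\alpha<\delta$ for every $\alpha$ in the nonempty set $I\setminus\Dc_N$.
\end{proof}

It remains to scale the instance.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $\delta:=\kappa/44$, and set
\[
\nu:=\frac\eps{\sqrt3\,(1-12\delta)},\qquad\ell:=\frac{(1+\delta)\sigma}L,\qquad q:=\frac{4(1+\delta)^2\nu^2}{\sigma^2},\qquad n:=\Big\lfloor\frac\Delta{\nu\ell\Gamma}\Big\rfloor.
\]
The numbers $B$, $\mu$, and $\Gamma$ depend only on $\kappa$.
We may therefore choose $c_\kappa$ so that the hypothesis on $\eps$ implies
\begin{equation}\label{eq:small}
q\le\delta,\qquad\nu B\le\delta\sigma,\qquad\eps\le\delta\mu\sigma,\qquad\frac\Delta{\nu\ell\Gamma}\ge\frac1\delta.
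\end{equation}
Let $f_\xi(x):=\nu\ell\,h_\xi(x/\ell)$, let $\psi$ be the indicator of $\ell X$, and let $x_0:=0$.
By Lemma~\ref{lm:constants}, the gap is at most $\nu\ell n\Gamma\le\Delta$ and the variance is at most $\sigma^2$.
The squared average smoothness constant is at most $(\nu^2B^2+\sigma^2)/\ell^2\le L^2$.
Thus Assumption~\ref{as:A1} holds.
In addition, $\nabla f$ is Lipschitz on $\ell X$ with constant $\nu B/\ell\le\delta L$.

By \eqref{eq:small}, $n\ge(1-\delta)\Delta/(\nu\ell\Gamma)$.
Since $\Gamma\le\frac{1+\delta}2\ln M$, we get
\[
(1-\delta)^3\,\frac{n\ln M}q
\ge\frac{(1-\delta)^4}{(1+\delta)^4}\cdot\frac{L\Delta\sigma}{2\nu^3}
=\frac{(1-\delta)^4(1-12\delta)^3}{(1+\delta)^4}\,\mathcal T(\eps)
\ge(1-44\delta)\,\mathcal T(\eps)\ge N.
\]
Take $d$ and the hidden vectors as in Lemma~\ref{lm:hiding}.
With probability at least $1-2\delta\ge1-\kappa$, the point $\overline x/\ell$ has $r_\alpha<\delta$ for some $\alpha$.

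On this event, suppose that $\norm{G_\lambda(\overline x)}\le\eps$ for some $\lambda\in(0,1/L]$.
Put $x^+:=\overline x-\lambda G_\lambda(\overline x)\in\ell X$.
Since $G_\lambda(\overline x)-\nabla f(\overline x)\in\partial\psi(x^+)$, we have
\[
S(x^+)\le\norm{G_\lambda(\overline x)}+\delta L\norm{x^+-\overline x}\le(1+\delta)\eps.
\]
On the other hand, $\norm{x^+-\overline x}/\ell\le\eps/\sigma\le\delta\mu$, so $x^+/\ell$ has $r_\alpha<2\delta$.
Lemma~\ref{lm:residual} then gives
\[
S(x^+)\ge\sqrt3\,(1-11\delta)\,\nu=\frac{1-11\delta}{1-12\delta}\,\eps>(1+\delta)\eps.
\]
This contradiction proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exact}}]
In the stated limit, the right-hand side of \eqref{eq:count} is $(1+o(1))\mathcal T(\eps)$.
The guarantee $\E[S(\overline x)^2]\le\eps^2$ implies each of the other listed guarantees, so the upper bound holds for all of them.

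Conversely, each listed guarantee implies $\E\norm{G_\lambda(\overline x)}\le\eps$ for some $\lambda\in(0,1/L]$.
Fix $\kappa\in(0,1)$ and apply Theorem~\ref{thm:lower} with tolerance $\eps/(1-\kappa)$, which is eventually admissible.
Any method with at most $(1-\kappa)^4\mathcal T(\eps)$ samples then has $\E\norm{G_\lambda(\overline x)}>\eps$ on some instance.
Since $c_\kappa$ does not depend on $K$ and $\kappa$ is arbitrary, the claim follows.
\end{proof}

\section{Concluding Remarks and Open Questions}\label{sec:conc}
Under Assumption~\ref{as:A1}, the single-loop recursion of \cite{Cutkosky2019,Liu2020}, with a constant step-size and a constant weight, has asymptotically the smallest possible worst-case sample complexity.
Restarts, nested loops, nonlinear estimators, more points per sample, and higher derivatives can improve only the lower-order terms.

Our results leave three questions open.
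\begin{itemize}
\item The exact constant is for samples, the cost measure of \cite{Arjevani2023}.
If each gradient evaluation is charged separately, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the constant between $3\sqrt3/2$ and $3\sqrt3$, against at least $24\sqrt3$ in \cite{Liu2020}.
We do not know its exact value.
\item The hard instance uses a constraint set.
The upper bound applies to the subclass $\psi=0$, but we have not shown that the constant is optimal there.
\item The lower bound needs a large dimension, and our $c_\kappa$ decays very quickly as $\kappa\to0$.
The true size of $N_K^\star(\eps)-\mathcal T(\eps)$ remains to be determined.
\end{itemize}

\end{document}
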